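\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof :} }
\newcommand{\epf}{\ $\Box$\medskip}

\begin{document}

\title{An Exact Condition for Stable Concurrent Synchronization\\
under Convex Jacobian Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concurrent synchronization of a network amounts to convergence to a
flow-invariant linear subspace. Pham and Slotine proved that this
convergence is global and exponential when the projected Jacobian is
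uniformly negative definite. We derive a weaker condition which is also
necessary. It characterizes uniform global exponential convergence, with
the optimal rate, for the class of all time-varying Lipschitz systems
that leave the subspace invariant and whose Jacobians lie in prescribed
compact convex sets. These sets are uniformly bounded and may depend
continuously on the state. For a constant polytope, the condition holds
if and only if one of an explicit family of linear programs is feasible.
We exhibit a network of eight neurons whose two groups synchronize for
all nondecreasing Lipschitz activations, although for steep rectifiers no
continuous time-invariant metric makes the distance to synchrony decrease
along all trajectories. For an antisymmetric ring of $n$ neurons with a
common time-varying activation of slope in $[0,1]$, we find the exact
critical gain. It is asymptotic to about $1.79\,n$, whereas the projected
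Jacobian test stops at $\pi$ in every constant metric.
\end{abstract}

\section{Introduction}

Many networks of neurons or oscillators settle into several groups, each
synchronized internally. The states in which a given pattern of groups
is synchronized form a linear subspace $\sM$, and the architecture of the
network often makes $\sM$ flow-invariant. Building on contraction
theory~\cite{LohSlo,WangSlo}, Pham and Slotine~\cite{PS} showed that all
trajectories converge exponentially to $\sM$ if the Jacobian, projected
on $\sM^\perp$, is uniformly negative definite. Their test requires only
a bound on the Jacobian, and so applies to uncertain and time-varying
dynamics.

The test has since been extended to general norms and
seminorms~\cite{RusSlo,AmiSon,JafCisBul} and to state-dependent
metrics~\cite{ForSep,ManSlo}; see~\cite{WuDim} for a comparison of partial
and horizontal contraction. For networks, one can also use Lyapunov
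functions built from pairwise differences~\cite{WuChua}, multipliers for
repeated nonlinearities~\cite{DAm}, and recent contraction certificates
for firing-rate models~\cite{Gok}. These are sufficient conditions for
convergence. Exact conditions are known for local transverse stability
of a given system~\cite{AndJayPra}, and for linear differential
inclusions~\cite{MolPya}, which correspond to $\sM=\{0\}$. To our
knowledge, it has not been determined what a general Jacobian bound
implies about global convergence to a general subspace.

In this paper we answer this question for compact convex bounds which are
continuous in the state and uniformly bounded. The test of~\cite{PS}
integrates the Jacobian along the perpendicular from the state to $\sM$,
and therefore uses invariance at one point of $\sM$ at a time. We
integrate it against a matrix-valued measure which may rest on many
points of $\sM$. The resulting condition has the following features :

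\begin{itemize}
\item it gives the optimal rate for the class of all time-varying
  Lipschitz systems which obey the bound and leave $\sM$ invariant
  (theorem~\ref{th:main}),
\item for a constant polytopic bound, every rate below the optimal one is
  certified by a finite linear program (theorem~\ref{th:finite}),
\item it proves synchronization in cases where the main theorem
  of~\cite{PS} fails in every metric, and in cases where no seminorm with
  kernel $\sM$, and no distance to $\sM$ in a continuous time-invariant
  Riemannian or Finsler metric, is a Lyapunov function
  (theorem~\ref{th:eight}),
\item on a ring network, it enlarges the range of gains allowed by the
  projected Jacobian test by a factor proportional to the network size
  (theorem~\ref{th:ring}).
\end{itemize}

Exactness always refers to the whole class. A particular system in the
class may converge when the condition fails.

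Several ingredients are classical. The duality between gradient
constraints and matrix-valued measures comes from optimal transport and
Michell's problem in structural design~\cite{BouBut,Cio}, whose
vocabulary we borrow. The converse Lyapunov construction is the usual one
in robust stability~\cite{MolPya,LinSonWan}, and the use of linear
programs on triangulations follows~\cite{BaiGruHaf}. Stable systems
without convex Lyapunov functions are known in other
settings~\cite{BlaSav,DelTanZac}. Our contributions are the exact
condition for invariant subspaces, its finite form, and the network
examples.

Section 2 sets up the problem and proves the duality formula. Section 3
derives the exact condition and specializes it to networks. Section 4
treats disturbances and hierarchies, and section 5 gives the examples.

\section{Basic Tools}

\subsection{Flow-invariant subspaces and Jacobian bounds}

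Let $\sM\subset\R^n$ be a linear subspace of codimension $q\ge1$. Let $V$
be a $q\times n$ matrix whose rows are an orthonormal basis of
$\sM^\perp$, and let $\Pi=I-V^\top V$. We write $z=Vx$, so that the
Euclidean norm $|z|$ is the distance from $x$ to $\sM$.

Consider a smooth system $\dot x=f(x,t)$ with $f(\sM,t)\subset\sM$.
Theorem 3 of~\cite{PS} states that a solution $x_p$ converges
exponentially to $\sM$ if the auxiliary system
\begin{equation}\label{eq:aux}
\dot y=Vf(V^\top y+\Pi x_p(t),t)
\end{equation}
is contracting, i.e.\ if its infinitesimal displacements shrink
exponentially in some uniformly positive definite metric. The form used
in applications \cite[Corollary 1]{PS} asks for a constant positive
definite $P$ and a rate $\lambda>0$ such that
\begin{equation}\label{eq:ps}
z^\top PVJV^\top z\le-\lambda\,z^\top Pz
\end{equation}
for all $z$ and all values $J$ of the Jacobian.

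A \emph{Jacobian bound} is a family of nonempty compact convex sets
$\sJ(x)\subset\R^{n\times n}$, continuous in $x\in\R^n$ for the Hausdorff
distance, whose elements have operator norm at most some $\Lambda>0$. We
denote its support function by
\[
h(x,S)=\max_{J\in\sJ(x)}\langle J,S\rangle,\qquad
\langle J,S\rangle=\mathrm{tr}(J^\top S).
\]
Let $\sC$ be the set of Lipschitz vector fields $f$ on $\R^n$ such that
\[
Df(x)\in\sJ(x)\ \text{ for almost every }x,\qquad f(\sM)\subset\sM .
\]
We assume throughout that $\sC$ is nonempty. Its elements satisfy
$|Vf(x)|\le\Lambda|Vx|$, and remain in $\sC$ when a constant vector of
$\sM$ is added.

A system $\dot x=f(x,t)$, $t\ge0$, is \emph{admissible} if
$f(\cdot,t)\in\sC$ for all $t$ and $f(x,\cdot)$ is locally integrable for
all $x$. The \emph{optimal rate} $\lambda^*$ is the supremum of the real
$\lambda$ for which there is a constant $C$ with
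\begin{equation}\label{eq:rate}
|Vx(t)|\le Ce^{-\lambda t}|Vx(0)|\qquad(t\ge0)
\end{equation}
for all solutions of all admissible systems. Thus $\lambda^*>0$ means
uniform global exponential convergence to $\sM$.

\subsection{Stresses}

Fix $x\in\R^n$ and $p\in\R^q$. A \emph{stress} for $(x,p)$ is a finite,
compactly supported, $\R^{n\times n}$-valued measure $\sigma$ on $\R^n$
such that
\begin{equation}\label{eq:stress}
p\cdot Vf(x)=\int\langle Df,d\sigma\rangle+\int_{\sM}Vf\cdot dr
\qquad\text{for all }f\in C^1(\R^n,\R^n),
\end{equation}
for some finite, compactly supported, $\R^q$-valued measure $r$ on $\sM$.
The last term vanishes when $f(\sM)\subset\sM$. Writing
$d\sigma=S\,d|\sigma|$, define
\[
\mathrm{cost}(\sigma)=\int h(a,S(a))\,d|\sigma|(a),\qquad
W(x,p)=\inf\{\mathrm{cost}(\sigma):\sigma\text{ is a stress for }(x,p)\}.
\]
The cost is subadditive in $\sigma$, because $h(a,\cdot)$ is sublinear.

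For example, the \emph{bar} from $a$ to $b$ with force $v\in\R^n$ is the
matrix $v(b-a)^\top$ times the uniform probability measure on the segment
$[a,b]$. Integrating $Df$ against it gives $v\cdot(f(b)-f(a))$. Hence a
bar from any point of $\sM$ to $x$, with force $V^\top p$, is a stress for
$(x,p)$.

We shall approximate $W$ by finite convex programs. Take orthonormal
coordinates in which $\sM$ is spanned by coordinate axes. For an integer
$N\ge\max(1,|x|)$, tile $[-N,N]^n$ by closed cubes of side $1/N$. The
vertices and facets of the cubes, together with the point $x$, are called
\emph{sites}. For a cube $Q$, let $\sJ_Q$ be the compact convex set whose
support function is the mean of $h(a,\cdot)$ over $a\in Q$. Attach an
unknown $y_s\in\R^n$ to each site $s$, and let $D_Qy$ be the matrix whose
$k$-th column is $N(y_{F^+}-y_{F^-})$, where $F^+$ and $F^-$ are the upper
and lower facets of $Q$ in direction $k$. Define $W_N(x,p)$ as the maximum
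of $p\cdot Vy_x$ subject to
\begin{itemize}
\item[(P1)] $D_Qy\in\sJ_Q$ for every cube $Q$,
\item[(P2)] $|y_s-y_{s'}|_\infty\le\Lambda\sqrt n/N$ whenever $s$ and $s'$
  lie in a common cube,
\item[(P3)] $Vy_s=0$ for every vertex $s\in\sM$.
\end{itemize}
This program is feasible : take for $y_s$ the mean over $s$ of any
$f\in\sC$, so that $D_Qy$ is the mean of $Df$ over $Q$.

\begin{lemma}[Duality]\label{lem:dual}
For all $x$ and $p$, one has $W(x,p)\le W_N(x,p)$ and
\[
W(x,p)=\max_{f\in\sC}\ p\cdot Vf(x)=\lim_{N\to\infty}W_N(x,p).
\]
\end{lemma}

\pf \emph{Step 1 : $p\cdot Vf(x)\le W(x,p)$ for $f\in\sC$.} Let $\sigma$
be a stress and let $f_\delta$ be a mollification of $f$ at scale
$\delta$. By continuity of the bound,
$\langle Df_\delta(a),S\rangle\le h(a,S)+o(1)|S|$ as $\delta\to0$,
uniformly on the support of $\sigma$. Apply (\ref{eq:stress}) to
$f_\delta$. Since $f_\delta\to f$ uniformly and $Vf=0$ on $\sM$, we get
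$p\cdot Vf(x)\le\mathrm{cost}(\sigma)$.

\emph{Step 2 : $W\le W_N$.} Let $Y$ be the subspace defined by (P3). Write
(P1) and (P2) as $Ly\in\sK$, where $L$ is linear and $\sK$ is the product
of the sets $\sJ_Q$ and of boxes. If $y\in Y$ and $Ly=0$, then all the
$y_s$ equal one vector of $\sM$, so the objective vanishes. Hence there
are multipliers $\pi$ and $r_s$ such that
\begin{equation}\label{eq:mult}
p\cdot Vy_x=\langle\pi,Ly\rangle+\sum_{\text{vertices }s\in\sM}r_s\cdot Vy_s
\qquad\text{for all }y .
\end{equation}
The possible $\pi$ form an affine space $\pi_0+(LY)^\perp$. As $\sK$ is
compact and convex, the minimax theorem gives
\begin{equation}\label{eq:dualN}
W_N(x,p)=\max_{k\in\sK\cap LY}\langle\pi_0,k\rangle
=\inf_{\pi}\ \max_{k\in\sK}\ \langle\pi,k\rangle .
\end{equation}
In (\ref{eq:mult}), take for $y_s$ the mean over $s$ of an arbitrary $C^1$
field. This gives an identity of the form (\ref{eq:stress}). A cube $Q$
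contributes to $\sigma$ the matrix $\pi_Q$ times the uniform probability
measure on $Q$, at cost $\max_{J\in\sJ_Q}\langle J,\pi_Q\rangle$. A pair of
sites contributes an average of bars with force $\pi_{ss'}$ and length at
most $\sqrt n/N$, at cost at most $\Lambda\sqrt n\,|\pi_{ss'}|_1/N$. These
bounds add up to $\max_{k\in\sK}\langle\pi,k\rangle$, and so $W\le W_N$.

\emph{Step 3 : $\limsup W_N=p\cdot Vf(x)$ for some $f\in\sC$.} Take
maximizers $y^N$ along a subsequence realizing the upper limit. After
subtracting a vector of $\sM$, we may assume that they vanish at the
vertex $0$. By (P2), the multilinear interpolants of their vertex values
are uniformly Lipschitz. A further subsequence thus converges locally
uniformly to a Lipschitz field $f$, and $f(\sM)\subset\sM$ by (P3).

By (P2) again, the values at the other sites also converge locally
uniformly to $f$. In particular $y^N_x\to f(x)$. Summation by parts against
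a test function shows that the step functions equal to $D_Qy^N$ on $Q$
converge to $Df$ as distributions. For each fixed $S$, (P1) therefore
gives $\langle Df,S\rangle\le h(\cdot,S)$ almost everywhere. Using a
countable dense set of matrices $S$, we conclude that $f\in\sC$.

The three steps together prove the lemma.\epf

\section{Main discussion}

\subsection{An exact condition for convergence to a flow-invariant subspace}

A \emph{certificate of rate} $\lambda\in\R$ is a Lipschitz function
$H:\R^q\to\R$, with $H(0)=0$ and $H(z)\ge c|z|$ for some $c>0$, such that
for almost every $z$
\begin{equation}\label{eq:cert}
W(x,\nabla H(z))\le-\lambda H(z)\qquad\text{for all $x$ with }Vx=z .
\end{equation}
We do not require $H$ to be convex. To verify (\ref{eq:cert}), it is
enough to exhibit one stress of cost at most $-\lambda H(z)$.

\begin{theorem}[Exact condition]\label{th:main}
Let $\sJ$ be a Jacobian bound with $\sC\neq\emptyset$.
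\begin{itemize}
\item[(a)] If $H$ is a certificate of rate $\lambda$, then every solution
  of every admissible system satisfies
  $H(Vx(t))\le e^{-\lambda t}H(Vx(0))$, and hence (\ref{eq:rate}).
\item[(b)] Every $\lambda<\lambda^*$ has a certificate which is smooth
  outside the origin. If $\sJ$ does not depend on $x$, the certificate can
  be chosen positively homogeneous of degree one.
\end{itemize}
In particular, $\lambda^*$ is the supremum of the rates of certificates,
and uniform global exponential convergence to $\sM$ holds if and only if
there is a certificate of positive rate.
\end{theorem}

\pf Let $\sG$ be the set of fields $g(z)=Vf(m+V^\top z)$ with $f\in\sC$
and $m\in\sM$. They are $\Lambda$-Lipschitz and vanish at $0$. By
lemma~\ref{lem:dual}, condition (\ref{eq:cert}) is equivalent to
\begin{equation}\label{eq:lyap}
\nabla H(z)\cdot g(z)\le-\lambda H(z)\qquad\text{for all }g\in\sG .
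\end{equation}

\emph{Smoothing.} Let $H$ be a certificate of rate $\lambda$ with
Lipschitz constant $\ell$. For $0<\eps<1$, let $\psi$ be a smooth
probability density on the $q\times q$ matrices, supported in
$\|T-I\|\le\eps$, and set
\[
H_\eps(z)=\int H(Tz)\,\psi(T)\,dT .
\]
Near $z_0\ne0$, write $z=B(z)z_0$ with $B(z)=I+(z-z_0)z_0^\top/|z_0|^2$.
The change of variables $T'=TB(z)$ shows that $H_\eps$ is smooth there.

For $z\neq0$ the vector $Tz$ has a density, so (\ref{eq:lyap}) holds at
$Tz$ for almost every $T$. Since $|Tg(z)-g(Tz)|\le2\eps\Lambda|z|$,
\[
\nabla H_\eps(z)\cdot g(z)=\int\nabla H(Tz)\cdot Tg(z)\,\psi(T)\,dT
\le-\lambda H_\eps(z)+2\eps\Lambda\ell|z| .
\]
Moreover $H_\eps(z)\ge(1-\eps)c|z|$. Thus $H_\eps$ is a certificate of rate
$\lambda_\eps=\lambda-2\eps\Lambda\ell/((1-\eps)c)$, and its inequality
holds at every $z\ne0$. It is $(1+\eps)\ell$-Lipschitz, tends to $H$ as
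$\eps\to0$, and is homogeneous if $H$ is.

\emph{Part (a).} Along a solution, $\dot z=g_t(z)$ with $g_t\in\sG$. Since
$|\dot z|\le\Lambda|z|$, either $z$ is identically zero or it never
vanishes. The chain rule gives
$H_\eps(z(t))\le e^{-\lambda_\eps t}H_\eps(z(0))$, and we let $\eps\to0$.

\emph{Part (b).} Choose $\lambda<\lambda_1<\lambda_2<\lambda^*$, and let
$C$ be the constant in (\ref{eq:rate}) for the rate $\lambda_2$. Call
\emph{switched solution} a solution of
\[
\dot z=Vf_t(m_t+V^\top z),
\]
where $f_t\in\sC$ and $m_t\in\sM$ are piecewise constant with finitely many
jumps. We claim that $|z(t)|\le Ce^{-\lambda_2t}|z(0)|$.

Indeed, replace $m_t$ by a Lipschitz path $m^\delta_t$ in $\sM$ which
differs from it on a set of measure at most $\delta$. Let $z^\delta$ be the
corresponding solution starting at $z(0)$. Then
$x^\delta=m^\delta+V^\top z^\delta$ solves the admissible system
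\[
\dot x=f_t(x)+w(t),\qquad w(t)=\dot m^\delta_t-\Pi f_t(x^\delta(t))\in\sM .
\]
So $z^\delta$ obeys the claimed bound, and $z^\delta(t)\to z(t)$ as
$\delta\to0$ by Gronwall's inequality.

Now define
\[
H(z_0)=\sup\big\{e^{\lambda_1t}|z(t)| :\ t\ge0,\ z\text{ a switched
solution},\ z(0)=z_0\big\}.
\]
Then $|z_0|\le H(z_0)\le C|z_0|$. If $Ce^{(\lambda_1-\lambda_2)t_0}\le1$,
the supremum can be restricted to $t\le t_0$. Comparing two solutions
with the same switching shows that $H$ is Lipschitz with constant
$e^{(\Lambda+|\lambda_1|)t_0}$.

If $\phi_t$ is the flow of some $g\in\sG$, concatenation gives
$e^{\lambda_1t}H(\phi_t(z))\le H(z)$. Differentiating at $t=0$ yields
(\ref{eq:lyap}) with rate $\lambda_1$ wherever $H$ is differentiable. For
small $\eps$, the function $H_\eps$ is the required certificate.

Finally, if $\sJ$ is constant, then $\sC$ is invariant under the scalings
$f\mapsto f(\tau\,\cdot)/\tau$, $\tau>0$. Positive multiples of switched
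solutions are then switched solutions, so $H$ is homogeneous.\epf

Already with one bar, a free choice of its foot in $\sM$ weakens
(\ref{eq:ps}).

\begin{coro}\label{cor:bar}
Let $\sJ$ be constant and $P$ positive definite. Suppose that for each $z$,
inequality (\ref{eq:ps}) holds for those $J\in\sJ$ which satisfy
$z^\top PVJ\,\Pi=0$. Then $\lambda^*\ge\lambda$. In codimension one,
\[
\lambda^*=-\max\{VJV^\top: J\in\sJ,\ J\sM\subset\sM\}.
\]
\end{coro}

\pf Take $H(z)=(z^\top Pz)^{1/2}$ and $p=\nabla H(z)=Pz/H(z)$. Using bars
from all points of $\sM$, and then the minimax theorem,
\[
W(x,p)\le\inf_{m\in\sM}\ \max_{J\in\sJ}\ p^\top VJ(V^\top z+m)
=\max_{J\in\sJ,\ p^\top VJ\Pi=0}p^\top VJV^\top z\le-\lambda H(z).
\]
For $q=1$ the constraint reads $J\sM\subset\sM$. The linear systems
$\dot x=Jx$ with such $J$ are admissible, which gives equality.\epf

\noindent{\bf Remarks}
\begin{itemize}
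\item \emph{The projected Jacobian test.} Condition (\ref{eq:ps}) is the
  special case where $H^2$ is quadratic and the stress is the bar from
  $\Pi x$ to $x$. For smooth $f$ and $H$, sufficiency is just the chain
  rule combined with (\ref{eq:stress}), and does not need the global bound
  $\Lambda$. The constant-metric case of~\cite[section V]{ManSlo}
  corresponds to a bar whose foot is an oblique projection of $x$.
\item \emph{Other criteria.} Whenever any method, including contraction of
  (\ref{eq:aux}), proves (\ref{eq:rate}) for all admissible systems,
  part (b) provides certificates of all smaller rates.
  Section~\ref{sec:eight} shows that the converse fails for contraction
  of (\ref{eq:aux}).
\end{itemize}

\subsection{Constant bounds and a finite test}

Assume that $\sJ$ is constant. Then $\sC$ is invariant under translations
along $\sM$ and under scalings. By lemma~\ref{lem:dual}, $W(x,p)$ depends
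only on $(z,p)$ and is positively homogeneous in $z$. It is
$\Lambda|p|$-Lipschitz in $z$ and $\Lambda|z|$-Lipschitz in $p$.

Triangulate the boundary of $[-1,1]^q$ by the standard (Kuhn)
triangulation of mesh $1/k$. Each maximal simplex $\Delta$ lies in a facet,
has diameter at most $\sqrt q/k$, and has an edge parallel to each axis of
that facet. Attach an unknown $H_v$ to each vertex $v$, and define
$p_\Delta\in\R^q$ by $p_\Delta\cdot v=H_v$ for the $q$ vertices of
$\Delta$. For $N\ge\sqrt q$, consider the conditions
\begin{equation}\label{eq:lp}
H_v\ge1,\qquad
W_N(V^\top v,p_\Delta)+\frac{\Lambda\sqrt q}{k}\,|p_\Delta|_1\le-\lambda H_v
\end{equation}
for all $\Delta$ and all vertices $v$ of $\Delta$. If $\sJ$ is a polytope,
then so is $\sK$. Substituting (\ref{eq:mult}) and (\ref{eq:dualN}) then
turns (\ref{eq:lp}), for fixed $\lambda$, into a linear program in the
$H_v$, the multipliers and slack variables.

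\begin{theorem}\label{th:finite}
Let $\sJ$ be a constant Jacobian bound with $\sC\ne\emptyset$.
\begin{itemize}
\item[(a)] If (\ref{eq:lp}) is feasible for some $k$ and $N$, then
  $\lambda\le\lambda^*$. If $\lambda<\lambda^*$, then (\ref{eq:lp}) is
  feasible for some $k$ and $N$.
\item[(b)] If $\lambda^*\le0$, then some admissible system has a solution
  which does not converge to $\sM$.
\end{itemize}
\end{theorem}

\pf (a) Given a solution of (\ref{eq:lp}), let $H(z)=p_\Delta\cdot z$ on
the cone over $\Delta$. This function is continuous and piecewise linear,
with $H(z)\ge|z|_\infty$. For $z\in\Delta$, the Lipschitz bound and
$W\le W_N$ give $W(V^\top z,p_\Delta)\le-\lambda H_v$ for every vertex $v$
of $\Delta$. Averaging with the barycentric coordinates of $z$ gives
(\ref{eq:cert}) on $\Delta$, and homogeneity extends it to the cone. So $H$
is a certificate of rate $\lambda$.

Conversely, let $H$ be a smooth homogeneous certificate of rate
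$\lambda_1>\lambda$, scaled so that $H\ge1$ on the boundary of the cube.
Put $H_v=H(v)$. As $k\to\infty$, difference quotients along the edges show
that the components of $p_\Delta-\nabla H(v)$ parallel to the facet tend to
zero, uniformly in $\Delta$ and its vertices $v$. So does the remaining
component, because $(p_\Delta-\nabla H(v))\cdot v=0$ by Euler's identity and
the corresponding coordinate of $v$ is $\pm1$. Hence, for large $k$, the
second inequality in (\ref{eq:lp}) holds strictly with $W$ in place of
$W_N$. There are finitely many pairs $(\Delta,v)$, so by
lemma~\ref{lem:dual} it holds with $W_N$ for large $N$.

(b) The set $\sC_0=\{f\in\sC:f(0)=0\}$ is convex. It is compact for locally
uniform convergence, by the argument of step 3 of lemma~\ref{lem:dual}.
Thus $F(z)=\{Vf(V^\top z):f\in\sC_0\}$ is a Lipschitz, positively
homogeneous map with compact convex values. Every admissible solution
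satisfies $\dot z\in F(z)$.

We use two standard results of Filippov~\cite{AubCel,AubFra}. The solutions
of this inclusion with $|z(0)|=1$ form a compact set for locally uniform
convergence, and each solution satisfies $\dot z=Vf_t(V^\top z)$ for a
measurable choice of $f_t\in\sC_0$. By the second result, $V^\top z(t)$
solves the admissible system $\dot x=f_t(x)-\Pi f_t(V^\top z(t))$.

Suppose that all admissible solutions converge to $\sM$. Then there is a
$t_0$ such that each solution of the inclusion with $|z(0)|=1$ reaches
$|z|=1/2$ by time $t_0$. Otherwise compactness would give a solution with
$|z|\ge1/2$ forever. Iterating by homogeneity, and using
$|\dot z|\le\Lambda|z|$ between successive halvings, we obtain
\[
|z(t)|\le2e^{\Lambda t_0}\,2^{-t/t_0}|z(0)| .
\]
Hence $\lambda^*>0$.\epf

The theorem gives no bound on the required $k$ and $N$, and we make no
claim of computational efficiency.

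\subsection{Concurrent synchronization in networks}

For networks with scalar nonlinearities, $W$ has a closed form. Let the
indices $i$ be divided into groups $S_\gamma$, and consider
\begin{equation}\label{eq:net}
\dot x=Ax+\sum_\gamma\sum_{i\in S_\gamma}b_i\,\Phi_\gamma(s_i,t)+w(t),
\qquad s_i=c_i\cdot x,\quad w(t)\in\sM,
\end{equation}
where each $\Phi_\gamma(\cdot,t)$ is Lipschitz with slope in $[0,\mu]$, and
the dependence on $t$ is locally integrable. Assume that
\begin{itemize}
\item[(i)] $A\sM\subset\sM$,
\item[(ii)] the $b_i$ are linearly independent, and $\sum a_ib_i\in\sM$ if
  and only if $a_i$ is constant on each group,
\item[(iii)] the linear form $m\mapsto c_i\cdot m$ on $\sM$ is nonzero and
  depends only on the group of $i$.
\end{itemize}
Typical instances are rate networks with input-equivalent
connections~\cite{PS}, and diffusively coupled Lur'e cells on a directed
graph.

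\begin{prop}\label{prop:net}
Under (i)--(iii), the networks (\ref{eq:net}) are exactly the admissible
systems of the polytope $\sJ=\{A+\sum_id_ib_ic_i^\top:0\le d_i\le\mu\}$,
and
\[
W(x,p)=p\cdot VAx+\mu\sum_\gamma\int_\R
\Big[\sum_{i\in S_\gamma,\ s_i>\tau}p\cdot Vb_i\Big]^+d\tau .
\]
\end{prop}

\pf These networks are admissible by (i)--(iii). Conversely, let
$f\in\sC$. The derivative of $f(x)-Ax-f(0)$ has range in the span of the
$b_i$, so this field equals $\sum b_i\varphi_i(x)$. By independence,
$\nabla\varphi_i\in[0,\mu]c_i$ almost everywhere. Hence $\varphi_i$ is a
function of $s_i$ alone, with slope in $[0,\mu]$. By (i)--(iii), the
condition $f(\sM)\subset\sM$ forces these functions to agree within each
group.

Put $a_i=p\cdot Vb_i$. These numbers sum to zero over each group, so
\[
\sum_{i\in S_\gamma}a_i\Phi_\gamma(s_i)
=\int_\R\Phi_\gamma'(\tau)\sum_{i\in S_\gamma,\ s_i>\tau}a_i\ d\tau .
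\]
Maximize over $\Phi'_\gamma(\tau)\in[0,\mu]$ and apply
lemma~\ref{lem:dual}.\epf

The integrals become finite sums once the $s_i$ are sorted. For these
networks, this formula can therefore replace $W_N$ in (\ref{eq:lp}).

\section{Robustness and hierarchical combinations}

Two properties established in~\cite{PS} for the projected Jacobian test
extend to all certificates.

\begin{coro}
\begin{itemize}
\item[(a)] Let $H$ be a certificate of rate $\lambda>0$ with Lipschitz
  constant $\ell$ and $H(z)\ge c|z|$. If a disturbance $d(t)$ with
  $|Vd(t)|\le\bar d$ is added to an admissible system, then
  $\limsup_{t\to\infty}|Vx(t)|\le\ell\bar d/(c\lambda)$.
\item[(b)] Consider $\dot x_1=f_1(x_1,t)$, $\dot x_2=f_2(x_1,x_2,t)$, with
  $f_2$ uniformly Lipschitz in $x_1$. Suppose that $f_1$ is admissible for
  $(\sJ_1,\sM_1)$, and that $f_2(m,\cdot,\cdot)$ is admissible for
  $(\sJ_2,\sM_2)$ for every $m\in\sM_1$. Then (\ref{eq:rate}) holds for
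  $\sM_1\times\sM_2$ with every $\lambda<\min(\lambda_1^*,\lambda_2^*)$.
\end{itemize}
\end{coro}

\pf (a) Almost everywhere,
$\dot H_\eps\le-\lambda_\eps H_\eps+(1+\eps)\ell\bar d$. Integrate and let
$\eps\to0$.

(b) Take smooth certificates $H_1,H_2$ of a common rate
$\lambda'>\lambda$. The state $x_2$ follows the admissible field
$f_2(\Pi_1x_1(t),\cdot,t)$, with a disturbance bounded by a constant times
$|V_1x_1|$. So $\dot H_2\le-\lambda'H_2+CH_1$ for some $C$, and
$H_1+\eps H_2$ decays at rate $\lambda'-\eps C$. Choose $\eps$ small.\epf

\section{Examples}

The examples below are rate networks, with self-connections allowed. The
first shows that nonconvex certificates are needed in
theorem~\ref{th:main}. The second gives an exact threshold. The third shows
that stresses other than sums of bars are needed.

\subsection{Concurrent synchronization without a metric}\label{sec:eight}

Consider eight scalar neurons in two groups $S_1=\{1,2,3,4\}$ and
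$S_2=\{5,6,7,8\}$, with
\begin{equation}\label{eq:eight}
\dot x_i=-x_i+\Phi_\gamma(s_i,t)+w_\gamma(t)\qquad(i\in S_\gamma)
\end{equation}
and slopes in $[0,\mu]$. Let $u_1,u_2$ be the mean states of the groups,
and let
\[
X=x_1+x_2-x_3-x_4,\qquad Y=x_5+x_6-x_7-x_8 .
\]
The synaptic inputs are
\[
\begin{array}{llll}
s_1=u_1,&s_2=u_1+5X-Y,&s_3=u_1+2X+2Y,&s_4=u_1+6X-3Y,\\
s_5=u_2,&s_6=u_2+5Y-X,&s_7=u_2+2X+2Y,&s_8=u_2+6Y-3X.
\end{array}
\]
Let $\sM$ be the subspace where both groups are synchronized. Then
proposition~\ref{prop:net} applies. Denote by $D$ the largest difference
between two states of the same group.

Call a function $E:\R^8\to\R$ \emph{distance-like} if $E(\tau x)/\tau$
tends, as $\tau\downarrow0$, to a seminorm of $x$ with kernel $\sM$. Such
seminorms are themselves distance-like. So is $(z^\top P(x)z)^{1/2}$ for
continuous positive definite $P(x)$. So is the distance to $\sM$ in any
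continuous field of norms (a Riemannian or Finsler metric), since near the
origin these norms are within a factor $1+o(1)$ of the norm at the origin.

\begin{theorem}\label{th:eight}
For the network (\ref{eq:eight}) and any $\mu>0$ :
\begin{itemize}
\item[(a)] $\lambda^*=1$, and all solutions satisfy
  $D(t)\le(1+36\mu t)\,e^{-t}D(0)$.
\item[(b)] Take $\Phi_1=\Phi_2=\mu\max(s,0)$ and $w=0$. If a distance-like
  function satisfies $E(x(t))\le e^{-\lambda t}E(x(0))$ along all
  solutions, then $\lambda\le1-\mu/5$.
\item[(c)] If $\mu>1/5$, there is a smooth admissible system with a
  solution $x_p$ for which (\ref{eq:aux}) is not contracting in any
  uniformly positive definite metric, even a time-varying one.
\end{itemize}
\end{theorem}

\pf (a) We have
$\dot X=-X+\Phi_1(s_1)+\Phi_1(s_2)-\Phi_1(s_3)-\Phi_1(s_4)$, and
\[
s_3-s_1=2(X+Y),\quad s_4-s_2=X-2Y,\quad
s_4-s_1=3(2X-Y),\quad s_3-s_2=3(Y-X).
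\]
Since $\Phi_1$ is nondecreasing, $\dot X\le-X$ whenever the first two
differences are nonnegative, and also whenever the last two are. Define
\[
\eta=\max\big(|X|,\ |Y|,\ 2\min(X,Y),\ 2\min(-X,-Y)\big).
\]
Its sublevel sets are squares with two opposite corners notched.

Away from finitely many hyperplanes, $\eta$ coincides locally with one of
$\pm X$, $\pm Y$, $\pm2X$, $\pm2Y$. Where $\eta=X$, we have $X\ge-Y$ and
$X\ge2Y$, so the first two differences are nonnegative. Where $\eta=2X$, we
have $X\le Y\le2X$, so the last two are nonnegative. The other cases follow
by reversing signs or exchanging the groups. Thus $\dot\eta\le-\eta$ at
almost every state, for all admissible fields.

Within a group, $|s_i-s_j|\le9\eta$, and so
\begin{equation}\label{eq:diff}
\Big|\frac{d}{dt}(x_i-x_j)+(x_i-x_j)\Big|\le9\mu\eta .
\end{equation}
It follows from (\ref{eq:lyap}) that $\eta+\eps D$ is a certificate of rate
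$1-9\mu\eps$ for each $\eps>0$. Hence $\lambda^*\ge1$, and
$\Phi_1=\Phi_2=0$ gives equality. Letting $\eps\to0$ in
theorem~\ref{th:main}(a), we get $\eta(t)\le e^{-t}\eta(0)\le4e^{-t}D(0)$.
Integrating (\ref{eq:diff}) gives the bound on $D$.

(b) Positive multiples of solutions are solutions. Hence the limiting
seminorm $\nu$ also satisfies $\nu(x(t))\le e^{-\lambda t}\nu(x(0))$. Let
$\bar\nu(X,Y)$ be the minimum of $\nu$ over the states with given $(X,Y)$.
This is a norm on $\R^2$. By symmetry between the groups, and after scaling
$\nu$, we may assume $\bar\nu(2,3)\le\bar\nu(3,2)=1$. Let $(p_1,p_2)$ be a
subgradient of $\bar\nu$ at $(3,2)$. Then
\[
3p_1+2p_2=1,\qquad 2p_1+3p_2\le1,
\]
so that $p_1\ge1/5$.

Start from a state with $(X,Y)=(3,2)$ and $\nu=1$. Adding a vector of
$\sM$, we can arrange that $u_1=-12$ and $u_2=-10$. Then $s_2=1$ and all the
other inputs are nonpositive, so $(\dot X,\dot Y)=(\mu-3,-2)$. Along this
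solution,
\[
p_1X(t)+p_2Y(t)\le\nu(x(t))\le e^{-\lambda t},
\]
with equality at $t=0$. Differentiating gives $\mu p_1-1\le-\lambda$, hence
$\lambda\le1-\mu/5$.

(c) Choose a smooth $\varphi$ with slope in $[0,\mu]$ such that
\[
\varphi(13)-\varphi(12)=\varphi(10)-\varphi(0)=\mu/2,\qquad
\varphi'(13)=\mu,\qquad\varphi'(0)=\varphi'(10)=\varphi'(12)=0 .
\]
Add a constant so that its values at these four points sum to zero. Take
$\Phi_1(s,t)=e^{-t}\varphi(e^ts)$, $\Phi_2=0$ and $w=0$. The variables
$(u_1,u_2,X,Y)$ obey a closed system, and there is a solution $x_p$ with
$u_1=u_2=0$ and $(X,Y)=e^{-t}(3,2)$. Along it,
$(s_1,\dots,s_4)=e^{-t}(0,13,10,12)$. Linearizing (\ref{eq:aux}) along
$y=Vx_p$ gives
\[
\delta\dot X=(5\mu-1)\,\delta X-\mu\,\delta Y,\qquad\delta\dot Y=-\delta Y .
\]
A displacement with $\delta Y=0$ and $\delta X\ne0$ grows exponentially.
Contraction in a uniformly positive definite metric would force it to tend
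to zero.\epf

For $\mu>5$, part (b) shows that no distance-like function is even
nonincreasing. The corner of the rectifier is not the cause : a continuous
$E$ valid for all smooth activations of slope in $[0,\mu]$ would be valid
for the rectifier, by approximation. In contrast, norms always suffice for
linear differential inclusions~\cite{MolPya}.

\subsection{The critical gain of a ring}

Let $n\ge3$, $\beta=\pi/n$, $\theta_j=2j\beta$ and $\kappa>0$, with indices
taken modulo $n$. Consider
\begin{equation}\label{eq:ring}
\dot x_j=-x_j+\Phi(s_j,t)+w(t),\qquad
s_j=\frac1n\sum_l\big(1+2\kappa\sin(\theta_j-\theta_l)\big)x_l ,
\end{equation}
where $\Phi$ has slope in $[0,1]$, and let $\sM=\{x_1=\dots=x_n\}$.
Antisymmetric weights of this kind appear in head-direction
models~\cite{Zhang}. For $0\le\phi<\beta$ and $\rho>0$, put
\[
\alpha(\phi)=\frac{\sin(\beta-\phi)\cos\phi}{\sin\beta}\in(0,1],\qquad
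G_\rho(\phi)=\max\Big(\tan\phi-\frac{\rho}{\alpha(\phi)},\ -\rho\Big).
\]
The integral $\int_0^\beta G_\rho$ is continuous and strictly decreasing in
$\rho$, positive for small $\rho$ and negative for large $\rho$. Let
$\rho_n$ be its zero.

\begin{theorem}\label{th:ring}
For the class of networks (\ref{eq:ring}) :
\begin{itemize}
\item[(a)] $\lambda^*=1-\kappa\rho_n$. All solutions of all these networks
  synchronize if and only if $\kappa<1/\rho_n$.
\item[(b)] As $n\to\infty$, $1/\rho_n\sim n/(\pi\varrho)$, where
  $\varrho=0.177\ldots$ is the root in $(0,1)$ of
  $\frac12(1-\varrho)^2+\varrho\ln\varrho-\varrho^2=0$. Numerically,
  $1/(\pi\varrho)\approx1.79$.
\item[(c)] Condition (\ref{eq:ps}), with one matrix $P$ for the class,
  requires $\kappa<\pi$. Any positive definite quadratic form in $z$ which
  decays at a positive rate for the whole class requires
  $\kappa<2\cot(\pi/2n)\sim4n/\pi\approx1.27\,n$.
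\end{itemize}
\end{theorem}

\pf (a) We reduce the problem to the plane, and then use a worst-case
trajectory as in second-order absolute stability~\cite{MarLan}. Let $u$ be
the mean state, and set
\[
\xi=\frac{2\ii\kappa}{n}\sum_je^{\ii\theta_j}x_j,\qquad
\omega=\frac2n\sum_je^{\ii\theta_j}\Phi(s_j,t).
\]
Then $s_j=u+\mathrm{Re}(\xi e^{-\ii\theta_j})$ and
$\dot\xi=-\xi+\ii\kappa\omega$.

Suppose that $\phi=\arg\xi\in[0,\beta]$, and write $\xi=a+be^{\ii\beta}$
with $a,b\ge0$. The inputs are ordered as
$s_0\ge s_1\ge s_{-1}\ge s_2\ge\cdots$. For $1\le k<n$, the sum of the first
$k$ numbers $e^{\ii\theta_j}$ in this order is a positive multiple of $1$ if
$k$ is odd, and of $e^{\ii\beta}$ if $k$ is even. The increments of $\Phi$
between consecutive inputs can be chosen independently, from zero up to the
gap between the inputs. The largest choice gives $\omega=\xi$. By summation
by parts, the possible values of $\omega$ are therefore exactly
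\[
\omega=d\,a+d'\,be^{\ii\beta},\qquad d,d'\in[0,1].
\]
By rotation and reflection, the same parallelogram description holds in all
$2n$ sectors of angle $\beta$. Taking $\phi$ modulo $\beta$, we have
$\omega/\xi=d'+(d-d')\alpha(1-\ii\tan\phi)$, and thus
\[
\frac{d}{dt}\ln|\xi|=-1+\kappa R,\qquad\dot\phi=\kappa\Omega,
\]
where
\[
R=(d-d')\,\alpha\tan\phi,\qquad\Omega=d\,\alpha+d'(1-\alpha).
\]

Let $\rho=\rho_n$, and extend $G=G_\rho$ with period $\beta$. The extension
is continuous, since $G$ tends to $-\rho$ at both ends of the interval, and
it has zero mean. So $\eta=|\xi|\exp(-\int_0^\phi G)$ is $C^1$ outside the
origin and comparable to $|\xi|$. Its logarithmic derivative is
$-1+\kappa(R-G\Omega)$. For $(d,d')=(0,0),(1,1),(1,0),(0,1)$, the affine
function $R-G\Omega$ takes the values
\[
0,\qquad-G,\qquad\alpha(\tan\phi-G),\qquad-\alpha\tan\phi-(1-\alpha)G .
\]
Each is at most $\rho$, by the definition of $G$. Hence
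$|\xi(t)|\le Ce^{(\kappa\rho-1)t}|\xi(0)|$. Since
$|\frac d{dt}(x_j-x_l)+(x_j-x_l)|\le2|\xi|$, this gives
$\lambda^*\ge1-\kappa\rho$.

For the reverse inequality, choose $(d,d')=(1,0)$ where $G>-\rho$, and
$(1,1)$ elsewhere. Then $R-G\Omega=\rho$. Also
$\Omega\ge\rho/(\rho+\tan\beta)$, so the phase equation has a solution for
all times. The resulting $\xi(t)$ is realized by a piecewise linear
$\Phi(\cdot,t)$, with $w(t)$ chosen to keep $u=0$. Along it,
$\eta(t)=e^{(\kappa\rho-1)t}\eta(0)$. This proves both assertions of (a).

(b) Substitute $\phi=\beta\tau$ and $\rho=\beta r$, with $0<r<1$. By
dominated convergence,
\[
\frac1{\beta^2}\int_0^\beta G_{\beta r}\ \longrightarrow\
\int_0^1\max\Big(\tau-\frac r{1-\tau},\,-r\Big)d\tau
=\frac{(1-r)^2}2+r\ln r-r^2 .
\]
All these functions are strictly decreasing in $r$, and the limit changes
sign between $0.177$ and $0.178$. Hence $\rho_n/\beta\to\varrho$.

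(c) In both cases a positive definite quadratic form in $z$ decays along a
family of velocities which is invariant under cyclic shifts, and whose
possible values of $\dot\xi$ depend only on $\xi$. Minimizing the form over
the states with given $\xi$ preserves the decay inequality. So does
averaging over the shifts, which for $n\ge3$ produces a multiple of
$|\xi|^2$. Thus $|\xi|$ must be strictly decreasing for every such velocity.

For the networks themselves, the maximum of $R$ is $\frac12\tan(\beta/2)$,
which gives the second bound. For (\ref{eq:ps}), the velocities are
$\dot z=VJV^\top z$ with independent slopes $d_j\in[0,1]$, and
\[
\frac d{dt}\ln|\xi|=-1+\frac\kappa n\sum_jd_j\sin2(\arg\xi-\theta_j).
\]
The maximum over the $d_j$, averaged over $\arg\xi$, equals $-1+\kappa/\pi$.
This gives the first bound.\epf

\subsection{Gradient activations}

Finally, let the neurons in (\ref{eq:ring}) have states in $\R^2$. Assume
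that $\Phi(\cdot,t):\R^2\to\R^2$ has a symmetric Jacobian between $0$ and
$I$, so that it is the gradient of a convex function. If $K$ is the weight
matrix in (\ref{eq:ring}), the corresponding bound is
\[
\sJ=\{-I+\mathrm{diag}(B_1,\dots,B_n)(K\otimes I_2):\ B_j=B_j^\top,\
0\le B_j\le I\}.
\]
For $f\in\sC$, the component $f_j(x)+x_j$ depends only on $s_j$, and
invariance of $\sM$ makes these functions equal. So the admissible systems
are again exactly the networks under study.

\begin{prop}
For this bound, $\lambda^*\ge1-\kappa\tan(\pi/n)$. If $\kappa\ge2$, no
certificate of positive rate remains when the infimum defining $W$ is
restricted to stresses with density of rank at most one, such as finite sums
of bars.
\end{prop}

\pf Write $\xi=\xi_1+\ii\xi_2$ with $\xi_1,\xi_2\in\R^2$, and put
\[
y_j=s_j-u=\xi_1\cos\theta_j+\xi_2\sin\theta_j,\qquad
y_j'=-\xi_1\sin\theta_j+\xi_2\cos\theta_j .
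\]
Then $s_{j+1}-s_j=\sin2\beta\,(y_j'-y_j\tan\beta)$, and
\[
\frac12\frac d{dt}|\xi|^2=-|\xi|^2+\frac{2\kappa}n\sum_j\Phi(s_j)\cdot y_j' .
\]
Summing the tangent inequalities of the convex potential around the ring
gives $\sum_j\Phi(s_j)\cdot(s_{j+1}-s_j)\le0$. Since $\sum y_j=0$ and
$\sum|y_j|^2=n|\xi|^2/2$, it follows that
\[
\sum_j\Phi(s_j)\cdot y_j'\le\tan\beta\sum_j\big(\Phi(s_j)-\Phi(u)\big)\cdot y_j
\le\frac n2\,|\xi|^2\tan\beta .
\]
So $|\xi|$ decays at rate $1-\kappa\tan\beta$, and the differences $x_j-x_l$
follow as in theorem~\ref{th:ring}.

Now let $\sJ'$ be the larger bound in which the $B_j$ are only required to
satisfy $\|2B_j-I\|\le1$. Under either constraint, the vectors $B_jv$ fill
the disc with diameter $[0,v]$. Hence $\sJ v=\sJ'v$ for every
$v\in\R^{2n}$, and a stress of rank at most one has the same cost for both
bounds. A certificate using only such stresses would thus be valid for
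$\sJ'$. But $\sJ'$ admits the linear activation
\[
\Phi(s)=\frac12\begin{pmatrix}1&-1\\1&1\end{pmatrix}s ,
\]
for which the equation for $\xi$ has an eigenvalue of real part
$-1+\kappa/2$. For $\kappa\ge2$, this contradicts
theorem~\ref{th:main}(a).\epf

For $n\ge7$ the range $2\le\kappa<\cot(\pi/n)$ is nonempty. In this range all
the networks synchronize, and every certificate of positive rate needs
stresses of higher rank.

\end{document}
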